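\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\begin{document}
\title[Consistent estimation of the derivative of a regression]{On the Existence of Consistent Estimators of the Regression Function Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Stone's theorem, a square integrable regression function can be estimated consistently in $\mathbb L^2$ of the design, whatever the design. We study the same question for the gradient of a $C^1$ regression function on $\R^d$, when the errors are independent of the design and the function and its gradient are only assumed to be square integrable for the design density. The answer is negative. With Gaussian errors no estimator is consistent, even if the regression function is bounded and smooth, and the density is smooth and known to be Gaussian up to a logarithmic factor. Among all Borel families of bounded densities, we characterize those which admit a consistent estimator, through a uniform closability property of the gradient. For a known density on the line, the condition is Hamza's criterion outside a compact set. We obtain sharp thresholds for densities lying between two continuous integrable envelopes and for densities with fractional Sobolev regularity. Finally, we exhibit a model on which one of two given estimators is always consistent, while no single estimator is. Hence there is no general method for choosing between derivative estimators.
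\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe $(X_i,Y_i)_{1\leqslant i\leqslant n}$ with
\begin{equation}\label{model}
Y_i=b(X_i)+\varepsilon_i .
\end{equation}
The $X_i$'s are independent and identically distributed (i.i.d.) with a density $f$ on $\R^d$, $d\geqslant1$. The errors are i.i.d., centered, of finite variance and independent of the $X_i$'s, and their distribution is unknown. The function $b$ is continuously differentiable, and the target is its gradient $\nabla b$, which is $b'$ when $d=1$. Errors are measured with one of the norms
\[
\|g\|_f^2:=\int|g(x)|^2f(x)\,dx,\qquad \|g\|_n^2:=\frac1n\sum_{i=1}^n|g(X_i)|^2 .
\]
Our only assumption on the regression function is that it belongs to
\[
\mathcal B(f):=\{b\in C^1(\R^d):\|b\|_f<\infty\text{ and }\|\nabla b\|_f<\infty\}.
\]
We determine what must be known about $f$ for $\nabla b$ to be consistently estimable.

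\subsection{Motivation and bibliographical elements}
For $b$ itself, nothing needs to be known. Stone \cite{Stone77} constructed estimators such that $\E\|\widehat b_n-b\|_f^2\to0$ as soon as $\E Y_1^2<\infty$. Moreover, the least squares contrast allows one to compare estimators of $b$ without any information on $f$. These two facts underlie the distribution-free theory presented in Gy\"orfi {\it et al.} \cite{GKKW}.

Results on derivatives come with further conditions. The optimal rates of Stone \cite{Stone82} hold on a compact set where $f$ is bounded from below. For kernel, nearest neighbour, tree and kernel ridge estimators, see Bercu {\it et al.} \cite{BCD}, Ausset {\it et al.} \cite{ACP}, Wycoff \cite{Wycoff} and Hou and Li \cite{HouLi}. The choice of the smoothing parameter is a long-standing difficulty, for which dedicated criteria have been designed (M\"uller {\it et al.} \cite{MSS}, Charnigo {\it et al.} \cite{CHS}).

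Our starting point is the work of Comte and Marie \cite{CM}, who study projection estimators of $b'$ on a possibly non-compact support. They aim at results which involve neither a lower bound on $f$ nor its regularity. They assume that $f$ is bounded and that $b'$ is square integrable for Lebesgue's measure, which on $\R$ excludes functions as simple as $x^2$ or $\sin(\pi x)$. They also observe that no contrast seems to be available for $b'$, and the risk bound for their selection rule contains additional bias terms. This raises two questions. Is there an analogue of Stone's theorem for the derivative, under the natural condition $b\in\mathcal B(f)$? Can derivative estimators be compared from the data, as estimators of $b$ can? We are not aware of an earlier answer to either.

Our methods have two sources. The first is the topological approach to consistency of Le Cam and Schwartz \cite{LS} and Dembo and Peres \cite{DP}; see also Donoho \cite{Donoho} on semicontinuous functionals. From \cite{DP} we borrow the device of retaining the first closed hypothesis which is not rejected. The second is the theory of the energy $\int|\nabla u|^2f$. Its closability on the line was characterized by Hamza \cite{Hamza}; see Albeverio and R\"ockner \cite{AR}. Its behavior when $f$ varies is studied in homogenization, where arithmetic means give way to harmonic means \cite{JKO}, and in the theory of convergence of Dirichlet forms \cite{Kolesnikov}.

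\subsection{Contributions of the paper}
Both questions have a negative answer, and we describe exactly when consistent estimation remains possible. All our negative results hold for Gaussian errors of known positive variance.

The main result is Theorem \ref{main}. A Borel family of bounded densities admits a consistent estimator of $\nabla b$ if and only if it is a countable union of relatively closed subfamilies which are \emph{uniformly closable at infinity}. When the condition fails, every estimator which is consistent for smooth compactly supported regression functions has, for some density of the family and some bounded smooth $b$, a loss which tends to infinity along a subsequence. We also obtain the following explicit statements.
\begin{itemize}
\item If $f$ is known, a consistent estimator exists if and only if the gradient is closable in $\mathbb L^2(f)$ outside a ball. This holds for every continuous density, and fails for some bounded positive ones.
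\item If we only know that $\psi\leqslant f\leqslant\Psi$, for positive continuous functions with $\int\psi<1<\int\Psi<\infty$, a consistent estimator exists if and only if $\Psi/\psi$ is bounded. Knowing in addition that $f$ is continuous does not help. Under a growth condition on $\nabla b$, the answer is given by an integral test.
\item One estimator is consistent for all the densities which are, within constant factors, of bounded variation or H\"older continuous on $\R^d$. For the densities in $W^{\alpha,p}(\R^d)$, $0<\alpha<1\leqslant p<\infty$, a consistent estimator exists if and only if $\alpha p>1$.
\item There are two families of densities, each of which admits a consistent estimator, whose union does not. So no oracle inequality holds in general, even for the choice between two estimators.
\item The average derivative $\E\nabla b(X_1)$ has no universally consistent estimator either, even if $f$ and $b$ are smooth and bounded and $\nabla b(X_1)$ has moments of every order.
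\end{itemize}

The obstruction is simple to describe. A fine staircase and a straight line cannot be told apart from a given number of noisy observations. If most of the design lies on the flat parts of the staircase, the first has a small derivative in $\mathbb L^2(f)$, while the second has a large one. For a fixed $C^1$ function on a compact set, the steps are eventually resolved. On a non-compact support, new staircases can be met indefinitely.

Section \ref{sec_est} contains the notations and the estimator used for all the positive results. The characterization is stated in Section \ref{sec_main} and made explicit on examples in Section \ref{sec_ex}. Section \ref{sec_sel} deals with estimator selection and with the average derivative. After some concluding remarks, the proofs are given in Section \ref{sec_proofs}.

\section{Definition of the estimator}\label{sec_est}

\subsection{Notations}
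We set $\N:=\{1,2,\dots\}$, $B_R:=\{|x|\leqslant R\}$ and $O_R:=\{|x|>R\}$. The standard Gaussian density on $\R^d$ is denoted by $\gamma$. Densities carry the metrizable topology of weak convergence of probability measures, written $f_j\wto f$. A family $\G$ of densities is uniformly integrable if $\sup_{f\in\G}\int_{\{f>K\}}f\to0$ as $K\to\infty$.

A \emph{model} is a set $\Q$ of pairs $(f,b)$ with $b\in\mathcal B(f)$. For a family $\F$ of densities and $G:\R^d\to[0,\infty]$, let
\[
\Q(\F,G):=\{(f,b):f\in\F,\ b\in\mathcal B(f),\ |\nabla b|\leqslant G\},\qquad \Q(\F):=\Q(\F,\infty).
\]
An estimator is a sequence of $\R^d$-valued measurable functions $\widehat g_n$ of $x\in\R^d$ and of the first $n$ observations. It may depend on the model.

\begin{definition}\label{def_est}
A model $\Q$ is \emph{estimable} if there is an estimator such that, for every $(f,b)\in\Q$ and every error distribution,
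\[
\E\|\widehat g_n-\nabla b\|_f^2\to0\quad\text{and}\quad \|\widehat g_n-\nabla b\|_f+\|\widehat g_n-\nabla b\|_n\to0\ \text{ almost surely.}
\]
It is \emph{explosive} if the following holds for $\mathcal N(0,\sigma^2)$ errors with any given $\sigma>0$, and for each of the two losses. If the loss of an estimator tends to $0$ in probability at every $(f,b)\in\Q$ with $b\in C_c^\infty(\R^d)$, then it tends to infinity in probability, along a subsequence, at some $(f,b)\in\Q$ with $b\in C^\infty(\R^d)$, $\|b\|_\infty\leqslant1$ and $\|\nabla b\|_f\leqslant1$.
\end{definition}

On an explosive model, no estimator is consistent in probability. A model which contains an explosive model is explosive.

\subsection{A Lepski type estimator}
Fix a model $\Q$, and let $\mathcal P$ be the set of distributions of $(X_1,Y_1)$ obtained from $\Q$ and all error distributions. An element of $\mathcal P$ determines $f$, and it determines $b$ almost everywhere (a.e.) on $\{f>0\}$. It also determines $\nabla b$ there, because two locally Sobolev functions have the same gradient a.e. on the set where they coincide.

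Let $(h_i)$ be a dense sequence in the unit ball of $C_0(\R^{d+1})$. The distance
\[
\rho(P,P'):=\sum_{i\geqslant1}2^{-i}\Big|\int h_i\,d(P-P')\Big|
\]
metrizes weak convergence of probability measures. A \emph{covering} of $\Q$ is a family $(\mathcal C_{l,k},\varphi_{l,k})_{l,k\in\N}$ such that, for every $l$:
\begin{itemize}
\item the sets $\mathcal C_{l,k}$, $k\in\N$, are closed in $(\mathcal P,\rho)$ and their union is $\mathcal P$;
\item $\varphi_{l,k}$ is a bounded Borel vector field, and $\|\nabla b-\varphi_{l,k}\|_f\leqslant2^{-l}$ on $\mathcal C_{l,k}$.
\end{itemize}
Let $P_n$ be the empirical distribution of the observations. For $l\leqslant n$, set $\widehat\varphi_l:=\varphi_{l,k}$, where $k$ is the smallest integer in $\{1,\dots,n\}$ such that
\[
\rho(P_n,\mathcal C_{l,k})\leqslant2n^{-1/4}\quad\text{and}\quad\|\varphi_{l,k}\|_\infty\leqslant n^{1/16}.
\]
Set $\widehat\varphi_l:=0$ if there is no such $k$. The precision level is chosen by pairwise comparisons, as in Lepski \cite{Lepski}:
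\begin{equation}\label{estimator}
\widehat g_n:=\widehat\varphi_{\widehat l},\qquad \widehat l:=\max\{l\leqslant n:\|\widehat\varphi_l-\widehat\varphi_{l'}\|_n\leqslant3\cdot2^{-l'}\text{ for all }l'\leqslant l\}.
\end{equation}

\begin{proposition}\label{prop_lepski}
If $\Q$ has a covering, then it is estimable, by means of the estimator \eqref{estimator}.
\end{proposition}

To construct a covering, it is enough to control the tails of $\nabla b$. We write $(f_j,b_j)\to(f,b)$ if $f_j\wto f$ and $\int(|b_j-b|\wedge1)f_j\to0$.

\begin{assumption}\label{tail}
For every $\eta>0$, the model $\Q$ is a countable union of sets $\mathcal A$, each of which has a radius $R(\mathcal A)$ with the following property: if $(f,b)\in\Q$ is the limit of a sequence in $\mathcal A$, then $\int_{O_{R(\mathcal A)}}|\nabla b|^2f\leqslant\eta$.
\end{assumption}

\begin{proposition}\label{prop_cover}
Under Assumption \ref{tail}, the model $\Q$ has a covering.
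\end{proposition}

\section{Characterization of the estimable designs}\label{sec_main}

\subsection{The general result}
\begin{definition}\label{def_uc}
A family $\G$ of densities is \emph{uniformly closable} on an open set $O$, with constant $C\geqslant1$, if
\begin{equation}\label{uc}
\int\chi^2f\leqslant C\liminf_{j\to\infty}\int\chi^2|\xi+\nabla v_j|^2f_j
\end{equation}
whenever $f_j,f\in\G$, $f_j\wto f$, $\chi\in C_c^\infty(O)$, $\xi$ is a unit vector, and $v_j\in C^1(\R^d)$ satisfies $\|v_j\|_\infty\to0$. It is uniformly closable \emph{at infinity} if this holds on some $O_R$, with some $C$.
\end{definition}

In words, a linear function cannot be uniformly approximated by functions of much smaller energy, even when the density is allowed to move within $\G$. The converse part of our theorem requires a mild condition, of the same nature as the integrability condition in \cite{DP}.

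\begin{assumption}\label{borel}
The family $\F$ is a continuous image of a Polish space, and a countable union of uniformly integrable families.
\end{assumption}

This holds for every Borel family of bounded densities, and for every countable family of densities.

\begin{theorem}\label{main}
Let $\F$ be a family of densities on $\R^d$, and consider the condition
\begin{itemize}
\item[(H)] $\F$ is a countable union of subfamilies which are closed in $\F$ and uniformly closable at infinity.
\end{itemize}
\begin{itemize}
\item[(i)] If {\rm(H)} holds, then $\Q(\F)$ is estimable.
\item[(ii)] Under Assumption \ref{borel}, if {\rm(H)} fails, then $\Q(\F)$ is explosive.
\end{itemize}
\end{theorem}

Under Assumption \ref{borel} there is thus no intermediate situation. Consistency in probability for Gaussian errors, in either norm, implies the existence of a strongly consistent estimator for all error distributions.

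\subsection{Known design}
Recall that the gradient is \emph{closable} in $\mathbb L^2(f)$ on an open set $O$ if the conditions $v_j\in C_c^1(O)$, $\|v_j\|_f\to0$ and $\|\nabla v_j-w\|_f\to0$ imply $\|w\|_f=0$.

\begin{corollary}\label{known}
Let $f$ be any density. The model $\Q(\{f\})$ is estimable if the gradient is closable in $\mathbb L^2(f)$ on some $O_R$, and explosive otherwise. When $d=1$, it is estimable if and only if, for some $R$, almost every $x\in O_R$ with $f(x)>0$ has a neighborhood on which $1/f$ is integrable.
\end{corollary}

The last condition is Hamza's. For instance, if $(q_i)$ enumerates the rationals, the density proportional to $\gamma(x)(1+\sum_i2^{-i}|x-q_i|^{-1/2})^{-2}$ is bounded and a.e. positive, but its inverse is integrable on no interval. For this design, $b'$ has no consistent estimator even though $f$ is known.

\subsection{An explicit form on the line}
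Let $d=1$, and let $J_m(x)$ be the dyadic interval of length $2^{-m}$ which contains $x$. To a sequence $(f_j)$ of densities we associate
\[
H(x):=\liminf_{m\to\infty}\ \liminf_{j\to\infty}\ 2^m\int_{J_m(x)}\frac{dy}{f_j(y)}\in[0,\infty].
\]

\begin{proposition}\label{line}
A family $\G$ of densities on $\R$ is uniformly closable on $O$ with constant $C$ if and only if $f\leqslant C/H$ a.e. on $O$ whenever $f_j,f\in\G$ and $f_j\wto f$.
\end{proposition}

Since $f$ is the limit of the local arithmetic means of the $f_j$'s, and $1/H$ is that of their local harmonic means, the condition says that these two means remain comparable.

\section{Examples of designs and explicit criteria}\label{sec_ex}

\subsection{Densities between two envelopes}
Let $\psi,\Psi$ be continuous functions such that
\begin{equation}\label{env}
0\leqslant\psi\leqslant\Psi\quad\text{and}\quad\int\psi<1<\int\Psi<\infty,
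\end{equation}
and let $\F_{\psi,\Psi}$ be the family of densities $f$ with $\psi\leqslant f\leqslant\Psi$.

\begin{theorem}\label{envelope}
Let $G:\R^d\to[0,\infty)$ be continuous, or $G\equiv\infty$. The model $\Q(\F_{\psi,\Psi},G)$ is estimable if
\begin{equation}\label{test}
\int_{O_R\cap\{\Psi>C\psi\}}G^2\,\Psi<\infty\quad\text{for some }R,C\geqslant1.
\end{equation}
Otherwise it is explosive. It then remains explosive when restricted to continuous densities, and to $C^\infty$ densities if $\psi$ and $\Psi$ are $C^\infty$.
\end{theorem}

For $G\equiv\infty$, Condition \eqref{test} means that $\Psi\leqslant C\psi$ outside a ball. In particular, no estimator is consistent for all the $C^\infty$ densities such that
\[
\tfrac12\gamma(x)\leqslant f(x)\leqslant\gamma(x)\log(e^2+|x|^2)
\]
and all the bounded $C^\infty$ functions $b$ with $\|\nabla b\|_f<\infty$. So Stone's theorem has no analogue for derivatives.

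A polynomial lower bound on $f$, of the type considered for the Hermite basis in \cite{CM}, is not sufficient either. Take $d=1$, $\psi(x)=\frac12(1+x^2)^{-2}$, $\Psi(x)=(1+x^2)^{-1}$ and $G(x)=(1+|x|)^\beta$. Then the model is estimable if and only if $\beta<1/2$.

\subsection{Regular densities}
For $h>0$ and a unit vector $\xi$, consider the harmonic mean
\[
f^{h,\xi}(x):=\Big(\frac1h\int_0^h\frac{dt}{f(x+t\xi)}\Big)^{-1}.
\]

\begin{proposition}\label{harmonic}
Let $O$ be open and $C\geqslant1$. Assume that, for every unit vector $\xi$ and every compact set $K\subset O$,
\[
\lim_{h\to0}\ \sup_{f\in\G}\int_K(f-Cf^{h,\xi})_+=0 .
\]
Then the closure of $\G$ in the set of all densities is uniformly closable on $O$ with constant $C$.
\end{proposition}

This applies, with $O=\R^d$ and $C=1$, to a family reduced to one continuous density. So each continuous density gives an estimable model. By Theorem \ref{envelope}, the family of all continuous densities does not. The next result measures how much global regularity restores estimability.

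\begin{theorem}\label{regular}
\begin{itemize}
\item[(i)] Let $\F_{\rm reg}$ be the family of densities $f$ for which there are $c,R\geqslant1$ and a nonnegative function $f_0$ with $f_0/c\leqslant f\leqslant cf_0$ on $O_R$, where $f_0$ has bounded variation on $\R^d$, or is H\"older continuous on $\R^d$, or belongs to some $W^{\alpha,p}(\R^d)$ with $0<\alpha<1$ and $1/\alpha<p<\infty$. Then $\Q(\F_{\rm reg})$ is estimable.
\item[(ii)] Let $0<\alpha<1\leqslant p\leqslant1/\alpha$, and let $\F$ be the family of densities in $W^{\alpha,p}(\R^d)$ which are bounded by $1$. Then $\Q(\F)$ is explosive.
\end{itemize}
\end{theorem}

The estimator in (i) knows neither $f_0$ nor any of the constants. The family $\F_{\rm reg}$ contains the log-concave densities, those with finite Fisher information and, with $f_0=0$, all compactly supported densities.

\subsection{Square integrable derivatives}
The standing assumptions of \cite{CM} are on the estimable side, with no stability or regularity condition.

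\begin{proposition}\label{prop_cm}
The model of all pairs $(f,b)$ such that $f$ is bounded, $b\in\mathcal B(f)$ and $\int|\nabla b(x)|^2dx<\infty$ is estimable.
\end{proposition}

By Theorem \ref{envelope}, the last condition cannot be dropped.

\section{Estimator selection and the average derivative}\label{sec_sel}

The requirement in (H) that the subfamilies be closed has a statistical consequence: estimability is not preserved by finite unions.

\begin{theorem}\label{selection}
Let $\psi,\Psi$ be positive continuous functions satisfying \eqref{env}, with $\Psi/\psi$ unbounded. There are two families $\F_0,\F_1\subset\F_{\psi,\Psi}$ of continuous densities such that $\Q(\F_0)$ and $\Q(\F_1)$ are estimable, while $\Q(\F_0\cup\F_1)$ is explosive.

Consequently, there are two estimators $\widehat g^{\,0}$ and $\widehat g^{\,1}$ such that, with Gaussian errors, no estimator $\widehat g$ satisfies
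\[
\E\|\widehat g_n-\nabla b\|_f^2\leqslant\mathfrak c\min_{i=0,1}\E\|\widehat g^{\,i}_n-\nabla b\|_f^2+r_n,\qquad r_n\to0,
\]
on $\Q(\F_0\cup\F_1)$, even if $\mathfrak c$ and $(r_n)$ are allowed to depend on $(f,b)$.
\end{theorem}

This gives a precise form to the remark of \cite{CM} on the lack of a contrast. A valid selection rule for derivatives must use some information on the design, on $b$, or on the estimators being compared.

The difficulty is not due to the target being a function. It is already present for the average derivative $\E\nabla b(X_1)$, the parameter studied by H\"ardle and Stoker \cite{HS}.

\begin{theorem}\label{average}
Let the errors be $\mathcal N(0,\sigma^2)$, $\sigma>0$. No estimator of $\E\nabla b(X_1)$ is consistent in probability for all the pairs $(f,b)$ such that $f$ and $b$ are $C^\infty$, $0<f\leqslant2\gamma$, $b$ is bounded, and $\E|\nabla b(X_1)|^q<\infty$ for every $q\geqslant1$.
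\end{theorem}

On an estimable model, by contrast, $n^{-1}\sum_i\widehat g_n(X_i)$ converges almost surely to $\E\nabla b(X_1)$.

\section{Concluding remarks}

On a non-compact support, the derivative of a regression function cannot be estimated in a distribution-free way under square integrability alone. What must be known about the design is neither a lower bound nor local smoothness, but a uniform form of closability at infinity. On the line, this amounts to a comparison between the local arithmetic and harmonic means of the density.

Our results concern existence. The estimator \eqref{estimator} is not meant to be computed, and it would be useful to find a practical one which is consistent on $\Q(\F_{\rm reg})$. Theorem \ref{selection} rules out general selection methods, but it does not decide whether the additional terms of \cite{CM} can be removed for their particular collection. We also leave open the characterization for derivatives of higher order, for singular designs, and for heteroscedastic errors. The independence of the errors and the design is used in the proof of Proposition \ref{prop_cover}.

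\section{Proofs}\label{sec_proofs}

\subsection{Proof of Proposition \ref{prop_lepski}}
Let $P\in\mathcal P$ be the true distribution. Let $\mathcal D_n$ consist of $0$ and of the fields $\varphi_{l,k}$, $l,k\leqslant n$, which are bounded by $n^{1/16}$. Let $\Omega_n$ be the event on which $\rho(P_n,P)\leqslant2n^{-1/4}$ and
\[
\big|\|\varphi-\varphi'\|_n^2-\|\varphi-\varphi'\|_f^2\big|\leqslant n^{-1/4}\quad\text{for all }\varphi,\varphi'\in\mathcal D_n .
\]
Since $\E\rho(P_n,P)\leqslant n^{-1/2}$, the inequalities of McDiarmid and Hoeffding give
\[
\PP(\Omega_n^c)\leqslant e^{-\sqrt n/2}+2(n^2+1)^2e^{-n^{1/4}/8}=O(n^{-2}).
\]
Let $k_l$ be the smallest $k$ such that $P\in\mathcal C_{l,k}$. As the sets are closed in $\mathcal P$, we have $\rho(P,\mathcal C_{l,k})>0$ for $k<k_l$.

Fix $l$. For $n$ larger than a deterministic integer, we have $n^{-1/8}\leqslant2^{-l}$ and, on $\Omega_n$, $\widehat\varphi_{l'}=\varphi_{l',k_{l'}}$ for every $l'\leqslant l$. Then, on $\Omega_n$,
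\[
\|\widehat\varphi_l-\widehat\varphi_{l'}\|_n\leqslant2^{-l}+2^{-l'}+n^{-1/8}\leqslant3\cdot2^{-l'}\qquad(l'\leqslant l),
\]
so that $\widehat l\geqslant l$. Therefore, on $\Omega_n$,
\[
\|\widehat g_n-\varphi_{l,k_l}\|_n\leqslant3\cdot2^{-l}\quad\text{and}\quad\|\widehat g_n-\nabla b\|_f\leqslant5\cdot2^{-l}.
\]
On $\Omega_n^c$, the last norm is at most $n^{1/16}+\|\nabla b\|_f$. Since $l$ is arbitrary, the risk tends to $0$. The almost sure statements follow from the Borel--Cantelli lemma and from the strong law of large numbers for $\|\varphi_{l,k_l}-\nabla b\|_n^2$. \qed

\subsection{Proof of Proposition \ref{prop_cover}}
Fix $l$ and set $\eta:=4^{-l}/2$. Take one of the sets $\mathcal A$ of Assumption \ref{tail}, integers $R>R(\mathcal A)$ and $K\geqslant1$, and a polynomial vector field $\varphi$ with rational coefficients. Consider the distributions generated by a pair $(f,b)\in\mathcal A$ and an error $\varepsilon$ such that
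\[
\|b\|_f+|b(0)|+\E\varepsilon^2\leqslant K,\qquad\int_{B_{R-1}}f\geqslant\frac12,\qquad\sup_{B_R}|\nabla b-\varphi|\leqslant\sqrt\eta .
\]
These countably many sets cover $\mathcal P$. We show that $\|\nabla b-\varphi\mathbf 1_{B_R}\|_f^2\leqslant2\eta$ on the closure in $\mathcal P$ of each of them, which gives a covering.

Let $(X^j,b_j(X^j)+\varepsilon^j)$ satisfy the above constraints, $X^j$ having density $f_j$. Assume that it converges in distribution to $P\in\mathcal P$, generated by $(f,b)\in\Q$ and an error of variance $\sigma^2$. By the Arzel\`a--Ascoli theorem and by tightness, we may assume after extraction that:
\begin{itemize}
\item $b_j$ converges uniformly on $B_R$ to a Lipschitz function $\widetilde b$, with $|\nabla\widetilde b-\varphi|\leqslant\sqrt\eta$ a.e.;
\item $(X^j,b_j(X^j),\varepsilon^j)$ converges in distribution to some $(X,Z,\varepsilon')$.
\end{itemize}
The variables $Z$ and $\varepsilon'$ are square integrable, and $\varepsilon'$ is centered and independent of $(X,Z)$. Moreover, $Z=\widetilde b(X)$ on the event $\{|X|<R\}$, whose probability is at least $1/2$.

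Set $W:=Z-b(X)$. Since $(X,Z+\varepsilon')$ has distribution $P$, the variable $W+\varepsilon'$ is independent of $X$, centered and of variance $\sigma^2$. Hence
\[
\E(W\mid X)=0\quad\text{and}\quad\E(W^2\mid X)=\sigma^2-\E\varepsilon'^2 .
\]
On $\{|X|<R\}$, $W$ is a function of $X$, so the first equality shows that it vanishes there. The constant in the second equality is then $0$, and $W=0$ almost surely.

This has two consequences. First, $b=\widetilde b$, and thus $|\nabla b-\varphi|\leqslant\sqrt\eta$, a.e. on $B_R\cap\{f>0\}$. Second, as $b$ is continuous, $\int(|b_j-b|\wedge1)f_j\to\E(|W|\wedge1)=0$. So $(f_j,b_j)\to(f,b)$, and $\int_{O_R}|\nabla b|^2f\leqslant\eta$ by Assumption \ref{tail}. Adding the two bounds gives the result. \qed

\subsection{Proof of Theorem \ref{main} (i)}
For $\delta>0$, let $\tau_\delta\in C^1(\R)$ satisfy $\tau_\delta(t)=t$ on $[-\delta,\delta]$, $0\leqslant\tau_\delta'\leqslant1$ and $|\tau_\delta|\leqslant2\delta$.

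\begin{lemma}\label{lsc}
Let $\G$ be uniformly closable on $O$ with constant $C$, and let $f_j,f\in\G$ with $f_j\wto f$.
\begin{itemize}
\item[(a)] For every continuous vector field $\varphi$, and $\chi$, $v_j$ as in Definition \ref{def_uc},
\[
\|\chi\varphi\|_f^2\leqslant C\liminf_j\|\chi(\varphi+\nabla v_j)\|_{f_j}^2 .
\]
\item[(b)] If $b_j,b\in C^1(\R^d)$ and $(f_j,b_j)\to(f,b)$, then for every open set $O'\subset O$,
\[
\int_{O'}|\nabla b|^2f\leqslant C\liminf_j\int_{O'}|\nabla b_j|^2f_j .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By homogeneity, the inequality holds for constant fields. Given $\delta>0$, choose finitely many smooth functions $\pi_i$ and vectors $\xi_i$ such that $\sum_i\pi_i^2=1$ on the support of $\chi$, and $|\varphi-\xi_i|\leqslant\delta$ on the support of $\pi_i$. Then
\[
\sum_i\|\chi\pi_i\xi_i\|_f^2\leqslant C\liminf_j\sum_i\|\chi\pi_i(\xi_i+\nabla v_j)\|_{f_j}^2 .
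\]
Replacing every $\xi_i$ by $\varphi$ changes the square root of each sum by at most $\delta\|\chi\|_\infty$. Let $\delta\to0$.

(b) Choose $\delta_j\to0$ such that the sets $E_j:=\{|b_j-b|>\delta_j\}$ satisfy $\int_{E_j}f_j\to0$. Set $v_j:=\tau_{\delta_j}(b_j-b)$ and $t_j:=\tau_{\delta_j}'(b_j-b)$. Then $\nabla b+\nabla v_j=t_j\nabla b_j+(1-t_j)\nabla b$, so that
\[
|\nabla b+\nabla v_j|\leqslant|\nabla b_j|+|\nabla b|\mathbf 1_{E_j}.
\]
Let $\chi\in C_c^\infty(O')$ with $0\leqslant\chi\leqslant1$. As $\chi\nabla b$ is bounded, (a) with $\varphi=\nabla b$ gives $\|\chi\nabla b\|_f^2\leqslant C\liminf_j\int_{O'}|\nabla b_j|^2f_j$. Let $\chi$ increase to $\mathbf 1_{O'}$.
\end{proof}

Let $\eta>0$. For each subfamily $\G$ in (H), uniformly closable on $O_R$ with constant $C$, and each integer $r\geqslant R$, set
\[
\mathcal A:=\Big\{(f,b)\in\Q(\G):\int_{O_r}|\nabla b|^2f\leqslant\eta/C\Big\}.
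\]
These countably many sets cover $\Q(\F)$. If $(f,b)\in\Q(\F)$ is the limit of a sequence in $\mathcal A$, then $f\in\G$ because $\G$ is closed in $\F$. Lemma \ref{lsc} (b) gives $\int_{O_r}|\nabla b|^2f\leqslant\eta$. So Assumption \ref{tail} holds, and Propositions \ref{prop_lepski} and \ref{prop_cover} apply. \qed

\subsection{Two lemmas for the negative results}
From now on, $\PP_{f,b}$ refers to Model \eqref{model} with $\mathcal N(0,\sigma^2)$ errors. We use the following standard fact.
\begin{itemize}
\item[(U)] If $f_j\wto f$ and $(f_j)$ is uniformly integrable, then $\int ef_j\to\int ef$ for every bounded Borel function $e$.
\end{itemize}
To see it, restrict to a ball by tightness, and approximate $e$ there in $\mathbb L^1(dx)$ by continuous functions with the same bound. It follows from (U) that the closure of a uniformly integrable family is uniformly integrable.

\begin{lemma}\label{semi}
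Let $f_j\wto f$ with $(f_j)$ uniformly integrable, and let $\|b_j-b\|_\infty\to0$. Fix $n$. Then $\PP_{f_j,b_j}(E)\to\PP_{f,b}(E)$ for every event $E$ depending on the first $n$ observations. Moreover, for every estimator and every $t>0$,
\[
\PP_{f,b}(\|\widehat g_n\|_f>t)\leqslant\liminf_j\PP_{f_j,b_j}(\|\widehat g_n\|_{f_j}>t).
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality, $|\PP_{f_j,b_j}(E)-\PP_{f_j,b}(E)|\leqslant\sqrt n\|b_j-b\|_\infty/(2\sigma)$. Next, $\PP_{f_j,b}(E)=\int ef_j^{\otimes n}$, where $e$, the conditional probability of $E$ given the design, does not depend on $j$. The densities $f_j^{\otimes n}$ are uniformly integrable and converge weakly to $f^{\otimes n}$, so (U) gives the first claim.

For a fixed sample, (U) applied to the truncations of $|\widehat g_n|^2$ shows that $\|\widehat g_n\|_f\leqslant\liminf_j\|\widehat g_n\|_{f_j}$. Set $E_j:=\{\|\widehat g_n\|_{f_j}>t\}$. The event $\{\|\widehat g_n\|_f>t\}$ is thus contained in the increasing union of the events $E_J':=\bigcap_{j\geqslant J}E_j$. By the first claim,
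\[
\PP_{f,b}(E_J')=\lim_j\PP_{f_j,b_j}(E_J')\leqslant\liminf_j\PP_{f_j,b_j}(E_j).
\]
Let $J\to\infty$.
\end{proof}

The next lemma is a gliding hump argument.

\begin{lemma}\label{hump}
Let $S$ be a nonempty complete metric space, and let $s\mapsto f_s$ be a continuous map from $S$ into $\F$ with uniformly integrable range. Assume that for every nonempty open set $V\subset S$ and all $R,M\geqslant1$, there are $s^j\in V$, $f\in\F$ and $u^j,u\in C_c^\infty(O_R)$ such that
\begin{gather*}
f_{s^j}\wto f,\qquad\|u^j-u\|_\infty\to0,\qquad|\nabla u^j|\vee|\nabla u|\leqslant G,\\
\|u\|_\infty<1/M,\qquad\|\nabla u\|_f>M,\qquad\|\nabla u^j\|_{f_{s^j}}<1/M .
\end{gather*}
Then $\Q(\F,G)$ is explosive.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_*$ denote either the empirical norm or the norm weighted by the true density. Let $\widehat g$ be consistent for this norm at all the pairs of the model with $b\in C_c^\infty(\R^d)$.

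Set $b_0:=0$, $V_0:=S$, $\delta_0:=1$ and $n_0:=0$. We construct recursively functions $w_l\in C_c^\infty(O_l)$ with disjoint supports, integers $n_l>n_{l-1}$, numbers $0<\delta_l\leqslant\delta_{l-1}/2$, and nonempty open sets $V_l$ of diameter at most $1/l$ with $\overline{V_l}\subset V_{l-1}$. With $b_l:=w_1+\dots+w_l$, they satisfy:
\begin{itemize}
\item[(a)] $|\nabla w_l|\leqslant G$, $\|w_l\|_\infty<\delta_{l-1}/2$, and $\|\nabla w_l\|_{f_s}<2^{-l}$ for $s\in V_l$;
\item[(b)] $\PP_{f_s,b}(\|\widehat g_{n_l}\|_*>l)>1-1/l$ for $s\in V_l$ and every continuous $b$ with $\|b-b_l\|_\infty\leqslant\delta_l$.
\end{itemize}

At step $l$, apply the assumption with $V=V_{l-1}$, with $M=\max(2^l,2/\delta_{l-1})$, and with $R\geqslant l$ such that $B_R$ contains the support of $b_{l-1}$. The pair $(f,b_{l-1}+u)$ belongs to the model, and $\|\nabla(b_{l-1}+u)\|_f>M>l$. By consistency, together with the law of large numbers in the case of the empirical norm, there is $n_l>n_{l-1}$ such that
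\[
\PP_{f,b_{l-1}+u}(\|\widehat g_{n_l}\|_*>l)>1-1/l .
\]
By Lemma \ref{semi}, the same inequality holds at $(f_{s^j},b_{l-1}+u^j)$ for large $j$. Fix such a $j$ with $\|u^j\|_\infty<1/M$, and set $w_l:=u^j$. By Lemma \ref{semi} again, and by the continuity of $s\mapsto\|\nabla w_l\|_{f_s}$, properties (a) and (b) hold for a small ball $V_l$ around $s^j$ and a small $\delta_l$.

Since $S$ is complete, the $V_l$'s have a common point $s$. The sum $b:=\sum_lw_l$ is locally finite, hence $C^\infty$. By (a), it satisfies $|\nabla b|\leqslant G$, $\|\nabla b\|_{f_s}\leqslant1$ and $\|b-b_l\|_\infty\leqslant\delta_l$ for all $l\geqslant0$. In particular $\|b\|_\infty\leqslant1$. By (b), $\|\widehat g_{n_l}\|_*\to\infty$ in probability under $\PP_{f_s,b}$, while $\|\nabla b\|_*$ is bounded in probability.
\end{proof}

\subsection{Proof of Theorem \ref{main} (ii)}
\textbf{Step 1: choice of $S$.} We use an exhaustion argument which is classical for $\sigma$-ideals generated by closed sets; see Solecki \cite{Solecki}. Write $\F=\{f_s:s\in S^*\}$, where $S^*$ is Polish and $s\mapsto f_s$ is continuous. Call a subset of $S^*$ \emph{small} if its image is covered by countably many subfamilies which are closed in $\F$ and uniformly closable at infinity.

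The union $U$ of all small open sets is small, by the Lindel\"of property. Since (H) fails, the closed set $S':=S^*\setminus U$ is nonempty. If $W$ is open and $W\cap S'$ is small, then $W$ is small, and so $W\cap S'=\emptyset$. Thus no nonempty relatively open subset of $S'$ is small.

The family $\F$ is covered by countably many closed uniformly integrable families. By Baire's theorem, some nonempty relatively open subset $S$ of $S'$ has a uniformly integrable image. This set is Polish, and we equip it with a complete metric.

\textbf{Step 2: the assumption of Lemma \ref{hump}.} Let $V\subset S$ be open and nonempty, and let $R,M\geqslant1$. Since $V$ is not small, the closure $\G$ of $\{f_s:s\in V\}$ in $\F$ is not uniformly closable on $O_R$ with constant $16M^4$. So \eqref{uc} fails for some $f_j\wto f$ in $\G$, and some $\chi\in C_c^\infty(O_R)$, $\xi$ and $v_j$. After multiplying $\chi$ by a constant and extracting a subsequence,
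\[
\|\chi\|_f=2M\quad\text{and}\quad\|\chi(\xi+\nabla v_j)\|_{f_j}<\frac1{2M}\ \text{ for all }j .
\]
These strict inequalities are preserved if we slightly mollify each $v_j$ and slightly move each $f_j$. So we may assume that $v_j\in C^\infty$ and that $f_j=f_{s^j}$ with $s^j\in V$. For $N\geqslant1$, set
\[
u(x):=\frac{\chi(x)}N\sin(N\xi\cdot x),\qquad u^j(x):=\frac{\chi(x)}N\sin\big(N(\xi\cdot x+v_j(x))\big).
\]
Then $\|u^j-u\|_\infty\leqslant\|\chi\|_\infty\|v_j\|_\infty\to0$, $\|u\|_\infty\leqslant\|\chi\|_\infty/N$ and
\[
\|\nabla u^j\|_{f_j}\leqslant\frac1{2M}+\frac{\|\nabla\chi\|_\infty}N .
\]
By the Riemann--Lebesgue lemma, $\|\nabla u\|_f\to\|\chi\|_f/\sqrt2=\sqrt2M$ as $N\to\infty$. For large $N$, all the requirements of Lemma \ref{hump} are met with $G\equiv\infty$. \qed

\subsection{Proof of Proposition \ref{line}}
Call a sequence $f_j\wto f$ \emph{regular} if $\nu(J):=\lim_j\int_J1/f_j$ exists in $[0,\infty]$ for every dyadic interval $J$. Every sequence has a regular subsequence, and extraction can only increase $H$.

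For a regular sequence, set $H_m(x):=2^m\nu(J_m(x))$. On a dyadic interval with $\nu(J)<\infty$, these functions eventually form a nonnegative martingale. Outside the union of such intervals, they are all infinite. So $H_m\to H$ a.e. By the Cauchy--Schwarz inequality, $1/H_m(x)\leqslant2^m\int_{J_m(x)}f$, and the right-hand side converges to $f$ in $\mathbb L^1$. Therefore
\begin{equation}\label{Hm}
1/H_m\to1/H\quad\text{in }\mathbb L^1(\R).
\end{equation}

\textbf{Sufficiency.} We may take $\xi=1$, and assume that the sequence is regular and realizes the lower limit in \eqref{uc}. For each dyadic interval $J$, we have $\int_J(1+v_j')\to|J|$. So the Cauchy--Schwarz inequality gives $\liminf_j\int_J(1+v_j')^2f_j\geqslant|J|^2/\nu(J)$. Summing over the intervals of length $2^{-m}$,
\[
\liminf_j\int\chi^2(1+v_j')^2f_j\geqslant\int\frac{\inf_{J_m(x)}\chi^2}{H_m(x)}\,dx .
\]
By \eqref{Hm}, the right-hand side tends to $\int\chi^2/H\geqslant C^{-1}\int\chi^2f$.

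\textbf{Necessity.} It is enough to consider a regular sequence. Among the continuous functions $\lambda\geqslant0$ with compact support in the interior of $J$ and $\int\lambda=|J|$,
\[
\inf_\lambda\int_J\lambda^2f_j=|J|^2\Big(\int_J1/f_j\Big)^{-1}.
\]
Indeed, the lower bound is the Cauchy--Schwarz inequality. For the upper bound, approximate a multiple of $1/(f_j+\delta)$ boundedly and a.e., then let $\delta\to0$.

Choose such a $\lambda$, optimal within $1/j$, on each dyadic interval of length $2^{-m}$. Define $v_{j,m}$ by $v_{j,m}(0)=0$ and $1+v_{j,m}'=\lambda$. Then $v_{j,m}\in C^1(\R)$, $\|v_{j,m}\|_\infty\leqslant2^{-m}$ and, for $\chi\in C_c^\infty(O)$,
\[
\limsup_j\int\chi^2(1+v_{j,m}')^2f_j\leqslant\int\frac{\sup_{J_m(x)}\chi^2}{H_m(x)}\,dx .
\]
Apply \eqref{uc} to $f_{j(m)}$ and $v_{j(m),m}$, where $j(m)$ increases fast enough. With \eqref{Hm}, we get $\int\chi^2f\leqslant C\int\chi^2/H$. As $\chi$ is arbitrary, $f\leqslant C/H$ a.e. on $O$. \qed

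\subsection{Proof of Corollary \ref{known}}
By Theorem \ref{main}, it suffices to show that $\{f\}$ is uniformly closable on $O$ if and only if the gradient is closable in $\mathbb L^2(f)$ on $O$.

Assume closability, and take a subsequence which realizes a finite lower limit in \eqref{uc}. Then $\nabla(\chi v_j)$ is bounded in $\mathbb L^2(f)$, and $\chi v_j\to0$. By Mazur's lemma and closability, $0$ is the only weak limit point of $\nabla(\chi v_j)$. So $\chi(\xi+\nabla v_j)$ converges weakly to $\chi\xi$, which gives \eqref{uc} with $C=1$.

Conversely, assume uniform closability. Let $v_j\in C_c^1(O)$ with $\|v_j\|_f\to0$ and $\|\nabla v_j-w\|_f\to0$. Choose $\delta_j\to0$ such that $\int_{\{|v_j|>\delta_j\}}f\to0$. The functions $\tau_{\delta_j}(v_j)$ tend to $0$ uniformly, and their gradients still tend to $w$ in $\mathbb L^2(f)$. By Lemma \ref{lsc} (a), $\|\chi\varphi\|_f^2\leqslant C\|\chi(\varphi+w)\|_f^2$ for every continuous $\varphi$. Letting $\varphi\to-w$ in $\mathbb L^2(f)$ gives $\|\chi w\|_f=0$ for all $\chi\in C_c^\infty(O)$. Hence $\|w\|_f=0$.

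Finally, let $d=1$, and let $U$ be the open set of points near which $1/f$ is integrable. For the constant sequence $f_j=f$, we have $H=1/f$ a.e. on $U$, and $H=\infty$ at every non-dyadic point outside $U$. By Proposition \ref{line}, $\{f\}$ is uniformly closable on $O$ if and only if $f=0$ a.e. on $O\setminus U$. \qed

\subsection{Proof of Proposition \ref{harmonic}}
Let $f_j\wto f$ in the closure of $\G$. As $\chi^2|\xi+\nabla v_j|^2$ is continuous and compactly supported, we may replace each $f_j$ by a nearby element of $\G$ without changing either side of \eqref{uc}. Let $K$ be the support of $\chi$, and set $\chi_h(x):=\min_{0\leqslant t\leqslant h}|\chi(x+t\xi)|$. By translation invariance and the Cauchy--Schwarz inequality,
\begin{align*}
\int\chi^2|\xi+\nabla v_j|^2f_j
&\geqslant\int\chi_h^2(x)\,\frac1h\int_0^h\big[(1+\xi\cdot\nabla v_j)^2f_j\big](x+t\xi)\,dt\,dx\\
&\geqslant\Big(1-\frac{2\|v_j\|_\infty}h\Big)_+^2\int\chi_h^2f_j^{h,\xi}.
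\end{align*}
Moreover,
\[
C\int\chi_h^2f_j^{h,\xi}\geqslant\int\chi_h^2f_j-\|\chi\|_\infty^2\int_K(f_j-Cf_j^{h,\xi})_+ .
\]
Let $j\to\infty$, then $h\to0$. \qed

\subsection{Proof of Theorem \ref{envelope}}\label{sec_constr}
\textbf{The estimable case.} Assume \eqref{test}. Set $E:=\{\Psi>C\psi\}$ and $U:=\{\Psi<2C\psi\}$, so that $\{\Psi>0\}\subset E\cup U$. The set $U$ is open and $\psi$ is positive on it. On a compact subset of $U$ and for small $h$, every $f\in\F_{\psi,\Psi}$ satisfies $f\leqslant2C\psi\leqslant4Cf^{h,\xi}$ a.e. By Proposition \ref{harmonic}, $\F_{\psi,\Psi}$ is uniformly closable on $U$ with constant $4C$.

Let $\eta>0$. For each integer $r$ such that $\int_{O_r\cap E}G^2\Psi\leqslant\eta/2$, let $\mathcal A_r$ be the set of pairs of the model with $\int_{O_r}|\nabla b|^2f\leqslant\eta/(8C)$. These sets cover the model. If a pair $(f,b)$ of the model is the limit of a sequence in $\mathcal A_r$, Lemma \ref{lsc} (b) gives
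\[
\int_{O_r}|\nabla b|^2f\leqslant\int_{O_r\cap E}G^2\Psi+\int_{O_r\cap U}|\nabla b|^2f\leqslant\eta .
\]
So Assumption \ref{tail} holds.

\textbf{The explosive case.} Assume that the integral in \eqref{test} is infinite for all $R$ and $C$. By \eqref{env}, there are $R_0\geqslant1$ and a smooth function $0\leqslant\chi_0\leqslant1$ supported in $B_{R_0}$ such that
\begin{equation}\label{mass}
\int\psi+\int_{O_{R_0}}\Psi\leqslant1\leqslant\int\psi+\int\chi_0(\Psi-\psi).
\end{equation}

\emph{Blocks.} We choose recursively radii $R_m\geqslant R_0+m$ such that $B_{R_m}$ contains the supports of $u_1,\dots,u_{m-1}$, and functions $u_m\in C_c^\infty(O_{R_m}\cap\{\Psi>m^2\psi\})$ such that
\[
|\nabla u_m|\leqslant G/3,\qquad\|u_m\|_\infty\leqslant1/m,\qquad\int|\nabla u_m|^2\Psi=m .
\]
This is possible. The integral of $G^2\Psi$ over the open set $D:=O_{R_m}\cap\{\Psi>m^2\psi\}\cap\{G>0\}$ is infinite, so there is $\zeta\in C_c^\infty(D)$ with $0\leqslant\zeta\leqslant G/4$ and $\int\zeta^2\Psi>2m$. For large $N$, take $u_m=cN^{-1}\zeta\sin(Nx_1)$ with a suitable $c\in(0,1]$.

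Next, choose $\chi_m\in C_c^\infty(\{\nabla u_m\neq0\})$ with $0\leqslant\chi_m\leqslant1$ and $\int\chi_m|\nabla u_m|^2\Psi\geqslant m/2$.

\emph{Staircases.} Let $a$ and $\lambda$ be smooth $1$-periodic functions such that
\[
0\leqslant a\leqslant1,\quad0\leqslant\lambda\leqslant3,\quad a\lambda=0,\quad\int_0^1\lambda=1,\quad\bar a:=\int_0^1a>0,
\]
and such that $a$ takes the value $\bar a$ finitely many times per period. With $\Lambda(t):=\int_0^t\lambda$, set for $k\in\N$
\[
u_{m,k}:=\Lambda(ku_m)/k,\qquad a_{m,k}:=\chi_m\,a(ku_m),\qquad a_{m,\infty}:=\bar a\chi_m .
\]
The function $u_{m,k}$ is smooth and vanishes outside the support of $u_m$. It satisfies $\|u_{m,k}-u_m\|_\infty\leqslant1/k$ and $\nabla u_{m,k}=\lambda(ku_m)\nabla u_m$, so that $|\nabla u_{m,k}|\leqslant G$.

For $e\in\mathbb L^1(\R^d)$, the image of the measure $e\chi_m\,dx$ under $u_m$ is absolutely continuous, because $\nabla u_m\neq0$ on the support of $\chi_m$. The Riemann--Lebesgue lemma for periodic functions then gives
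\begin{equation}\label{RL}
\int e\,a_{m,k}\to\int e\,a_{m,\infty}\quad\text{as }k\to\infty .
\end{equation}

\emph{Densities.} For $s$ in the compact metrizable space $(\N\cup\{\infty\})^\N$, set
\[
f_s:=\psi+(\Psi-\psi)\Big(t_s\chi_0+\sum_{m\geqslant1}a_{m,s_m}\Big),
\]
where $t_s$ is determined by $\int f_s=1$. By \eqref{mass}, $t_s\in[0,1]$, so $f_s\in\F_{\psi,\Psi}$. The sum is locally finite. Hence $f_s$ is continuous, and it is $C^\infty$ if $\psi$ and $\Psi$ are. By \eqref{RL} and the integrability of $\Psi$, the map $s\mapsto f_s$ is continuous and has a uniformly integrable range.

If $s_m=k<\infty$, then $f_s=\psi$ wherever $\nabla u_{m,k}\neq0$, because $a\lambda=0$. If $s_m=\infty$, then $f_s\geqslant\bar a\chi_m\Psi$. Therefore
\begin{equation}\label{gap}
\|\nabla u_{m,k}\|_{f_s}^2\leqslant\frac9m\ \text{ if }s_m=k,\qquad\|\nabla u_m\|_{f_s}^2\geqslant\frac{\bar am}2\ \text{ if }s_m=\infty .
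\end{equation}

\emph{Conclusion.} Let
\[
\F_0:=\{f_s:s_m=\infty\text{ for all large }m\},\qquad\F_1:=\{f_s:s\in\N^\N\}.
\]
We apply Lemma \ref{hump} to $\F=\F_0\cup\F_1$ and $S=\N^\N$. A nonempty open set $V\subset S$ contains all the sequences which begin with some $(s_1,\dots,s_r)$. Set $s^j:=(s_1,\dots,s_r,j,j,\dots)\in V$. Then $f_{s^j}$ converges to the density $f\in\F_0$ indexed by $(s_1,\dots,s_r,\infty,\infty,\dots)$. Given $R$ and $M$, by \eqref{gap}, the functions $u:=u_m$ and $u^j:=u_{m,j}$ meet all the requirements when $m>r$ is large enough. So $\Q(\F_0\cup\F_1,G)$ is explosive. \qed

\subsection{Proof of Theorem \ref{regular}}
We use three classical facts.
\begin{itemize}
\item The variations of a function along the lines of a given direction have an integral bounded by its total variation \cite[Section 3.11]{AFP}.
\item For $0<\alpha<1\leqslant p<\infty$, $\|F\|^p_{W^{\alpha,p}(\R^d)}$ is equivalent to the sum, over the directions of an orthonormal basis, of the integrals of $\|F\|^p_{W^{\alpha,p}(L)}$ over the lines $L$ of that direction \cite[Section 2.5.13]{Triebel}.
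\item If $\alpha p>1$, then $W^{\alpha,p}(\R)$ embeds into the H\"older space of exponent $\alpha-1/p$ \cite[Section 2.7.1]{Triebel}.
\end{itemize}

(i) In each of the three cases there is an integer $N$ such that, for all $r\geqslant1$, $0<h\leqslant1$ and all unit vectors $\xi$,
\begin{equation}\label{modulus}
\int_{B_r}\Big(f_0(x)-\essinf_{0\leqslant t\leqslant h}f_0(x+t\xi)\Big)_+dx\leqslant Nr^dh^{1/N}.
\end{equation}
This is immediate in the H\"older case. In the other two, integrate first along the lines of direction $\xi$. The left-hand side is at most $h$ times the total variation of $f_0$, respectively a constant times $r^dh^{\alpha-1/p}\|f_0\|_{W^{\alpha,p}}$.

Let $\G_N$ be the family of densities such that $f_0/N\leqslant f\leqslant Nf_0$ on $O_N$ for some $f_0\geqslant0$ satisfying \eqref{modulus}. On a compact subset of $O_N$ and for small $h$, $(f-N^2f^{h,\xi})_+$ is at most $N$ times the integrand in \eqref{modulus}. By Proposition \ref{harmonic}, the closure of $\G_N$ is uniformly closable on $O_N$. The intersections of these closures with $\F_{\rm reg}$ show that (H) holds.

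(ii) Equipped with the norm of $W^{\alpha,p}\cap\mathbb L^1$, the family $\F$ is a Polish space, whose topology is finer than the weak one. So Assumption \ref{borel} holds. Suppose that (H) holds. By Baire's theorem, some nonempty set $V\subset\F$, open for this norm, is uniformly closable on some $O_R$.

The set $V$ contains a density $f\in C_c^\infty(\R^d)$ with $\sup f<1$ which does not vanish identically on $O_R$. To obtain it, cut off and mollify an element of $V$, multiply it by a constant slightly smaller than $1$, and put the missing mass in a distant smooth bump.

For each $j$, there is a smooth function $\omega_j:\R\to[0,1]$, supported in $(-\frac1{2j},\frac1{2j})$ and equal to $1$ on a neighborhood $I_j$ of $0$, with $\|\omega_j\|_{W^{\alpha,p}(\R)}\leqslant j^{-3}$. Indeed, the contractions $\omega(t\,\cdot)$ of a fixed cutoff tend to $0$ as $t\to\infty$, in norm if $\alpha p<1$ and weakly if $\alpha p=1$. In the second case, where $p>1$, take convex combinations by Mazur's lemma.

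Set $\Gamma_j:=\sum_{|i|\leqslant j^2}\omega_j(\cdot-i/j)$, and let $f_j$ be the density proportional to $f(x)(1-\Gamma_j(x_1))$. Since $\|\Gamma_j\|_{W^{\alpha,p}(\R)}\leqslant3/j$, the second fact above shows that $f_j\to f$ in $W^{\alpha,p}\cap\mathbb L^1$. So $f_j\in V$ for large $j$.

Let $\lambda_j\geqslant0$ be continuous, $1/j$-periodic, of mean $1$ and supported in $I_j+\mathbb Z/j$. Set $v_j(x):=\int_0^{x_1}(\lambda_j-1)$ and $\xi:=(1,0,\dots,0)$. Then $\|v_j\|_\infty\leqslant1/j$, and $|\xi+\nabla v_j|^2f_j=\lambda_j(x_1)^2f_j=0$ for large $j$. This contradicts \eqref{uc}. So (H) fails, and Theorem \ref{main} (ii) applies. \qed

\subsection{Proof of Proposition \ref{prop_cm}}
Given $\eta>0$ and $K,r\in\N$, let $\mathcal A$ be the set of pairs of the model such that
\[
f\leqslant K,\qquad\int_{B_1}b^2\,dx+\int|\nabla b|^2dx\leqslant K,\qquad\int_{O_r}|\nabla b|^2dx\leqslant\eta/K .
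\]
These sets cover the model. Let $(f_j,b_j)\in\mathcal A$ converge to a pair $(f,b)$ of the model, so that $f\leqslant K$. By Poincar\'e's inequality and Rellich's theorem, a subsequence of $(b_j)$ converges in $\mathbb L^2_{\rm loc}$ to a function $\widetilde b\in H^1_{\rm loc}$ with $\int_{O_r}|\nabla\widetilde b|^2dx\leqslant\eta/K$. By (U), for every ball $B$ and along this subsequence,
\[
\int_B(|\widetilde b-b|\wedge1)f=\lim_j\int_B(|\widetilde b-b|\wedge1)f_j=0 .
\]
So $\nabla b=\nabla\widetilde b$ a.e. on $\{f>0\}$, and $\int_{O_r}|\nabla b|^2f\leqslant\eta$. Assumption \ref{tail} holds. \qed

\subsection{Proof of Theorem \ref{selection}}
Condition \eqref{test} fails for $G\equiv\infty$. Take the families $\F_0$ and $\F_1$ of Section \ref{sec_constr}, for which $\Q(\F_0\cup\F_1)$ is explosive. The family $\F_0$ is countable and consists of continuous densities, so it satisfies (H) by Proposition \ref{harmonic}.

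We show that $\F_1$ is uniformly closable on $O_{R_0}$. Let $s^j,s\in\N^\N$ with $f_{s^j}\wto f_s$. We may assume that the lower limit in \eqref{uc} is a limit and, by compactness, that $s^j\to s'$ in $(\N\cup\{\infty\})^\N$. Then $f_{s'}=f_s$.

Suppose that $s_m'=\infty$ for some $m$. Then $a(s_mu_m)=\bar a$ on the nonempty open set $\{\chi_m>0\}$. The image of this set under $u_m$ contains an interval, which contradicts the choice of $a$. So every $s_m'$ is finite, and $s_m^j=s_m'$ for large $j$. Hence, on a given compact subset of $O_{R_0}$, $f_{s^j}=f_s$ for large $j$. Inequality \eqref{uc} with $C=1$ now follows from Proposition \ref{harmonic} for the single continuous density $f_s$.

Theorem \ref{main} (i) provides estimators $\widehat g^{\,0}$ and $\widehat g^{\,1}$ for $\Q(\F_0)$ and $\Q(\F_1)$. The smaller of their risks tends to $0$ at every pair of $\Q(\F_0\cup\F_1)$. An estimator satisfying the stated inequality would therefore be consistent on an explosive model. \qed

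\subsection{Proof of Theorem \ref{average}}
Take $\Psi:=2\gamma$ and $\psi(x):=\frac12\gamma(x)e^{-|x|^4}$. We use the construction of Section \ref{sec_constr} with other blocks. Let $\zeta$ be smooth, with values in $[0,1]$, equal to $1$ on $B_{1/2}$ and supported in the open unit ball. Let $\kappa\not\equiv0$ be smooth and $2\pi$-periodic, with values in $[0,1]$, and supported in $\{\cos\geqslant1/2\}$. With $z_m:=(R_0+3m,0,\dots,0)$ and $N_m:=me^{m^3}$, set
\[
u_m(x):=\frac1m\zeta(x-z_m)\sin(N_mx_1),\qquad\chi_m(x):=\zeta(2(x-z_m))\,\kappa(N_mx_1).
\]
Define $u_{m,k}$ and $f_s$ as before. The densities $f_s$ are $C^\infty$, positive and bounded by $2\gamma$.

Below, $c$ and $c'$ are positive constants which do not depend on $m$, $k$ or $s$. On the support of $u_m$, we have $|\nabla u_m|\leqslant ce^{m^3}$, $\psi\leqslant e^{-16m^4}$ and $\Psi-\psi\geqslant e^{-cm^2}$. On the support of $\chi_m$, we have $\partial_1u_m\geqslant e^{m^3}/2$. Moreover, $\int\chi_m$ has a positive limit. Hence, for large $m$ and every $q\geqslant1$,
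\begin{align*}
\int\partial_1u_m\,f_s&\geqslant c'e^{m^3-cm^2}-c\,|B_1|\,e^{m^3-16m^4}&&\text{if }s_m=\infty,\\
\int|\nabla u_{m,k}|^qf_s&\leqslant(3c)^q\,|B_1|\,e^{qm^3-16m^4}&&\text{if }s_m=k .
\end{align*}
As $m\to\infty$, the first bound tends to infinity and the second to $0$.

Suppose that $\widehat\theta_n$ is a consistent estimator of $\E\nabla b(X_1)$. Run the induction in the proof of Lemma \ref{hump} with $S=\N^\N$ and with $s^j$, $f$, $u=u_m$ and $u^j=u_{m,j}$ as in Section \ref{sec_constr}. We make two changes. In (b), $\|\widehat g_{n_l}\|_*$ is replaced by $|\widehat\theta_{n_l}|$. In (a), $\|\nabla w_l\|_{f_s}$ is replaced by the norm of $\nabla w_l$ in $\mathbb L^{l+1}(f_s)$, which is also continuous in $s$.

Step $l$ can be carried out with $m$ large. The second bound gives the new property (a). The first gives
\[
\Big|\int\nabla(b_{l-1}+u_m)f\Big|\geqslant\int\partial_1u_m\,f-\|\nabla b_{l-1}\|_\infty>l,
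\]
so that consistency and the first claim of Lemma \ref{semi} give the new property (b).

We obtain a density $f_s$ and a bounded smooth function $b$ such that $\nabla b\in\mathbb L^q(f_s)$ for every $q\geqslant1$, and such that $|\widehat\theta_{n_l}|\to\infty$ in probability under $\PP_{f_s,b}$. This contradicts consistency at $(f_s,b)$. \qed

\begin{thebibliography}{99}
\bibitem{AR} S. Albeverio and M. R\"ockner. Classical Dirichlet forms on topological vector spaces: closability and a Cameron--Martin formula. \emph{J. Funct. Anal.} 88, 395--436, 1990.
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems.} Oxford University Press, 2000.
\bibitem{ACP} G. Ausset, S. Cl\'emen\c con and F. Portier. Nearest neighbour based estimates of gradients: sharp nonasymptotic bounds and applications. \emph{Proceedings of AISTATS}, 2021.
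\bibitem{BCD} B. Bercu, S. Capderou and G. Durrieu. Nonparametric estimation of the derivative of the regression function: application to sea shores water quality. arXiv:1606.06033, 2016.
\bibitem{CHS} R. Charnigo, B. Hall and C. Srinivasan. A generalized $C_p$ criterion for derivative estimation. \emph{Technometrics} 53, 238--253, 2011.
\bibitem{CM} F. Comte and N. Marie. On a projection estimator of the regression function derivative. arXiv:2106.13293, 2021.
\bibitem{DP} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117, 1994.
\bibitem{Donoho} D. L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420, 1988.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression.} Springer, 2002.
\bibitem{Hamza} M. M. Hamza. \emph{D\'etermination des formes de Dirichlet sur $\R^n$.} Th\`ese de troisi\`eme cycle, Orsay, 1975.
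\bibitem{HS} W. H\"ardle and T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. \emph{J. Amer. Statist. Assoc.} 84, 986--995, 1989.
\bibitem{HouLi} Y. Hou and Y. Li. Kernel ridge regression over H\"older classes: function and derivative losses. arXiv:2607.26065, 2026.
\bibitem{JKO} V. V. Jikov, S. M. Kozlov and O. A. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals.} Springer, 1994.
\bibitem{Kolesnikov} A. V. Kolesnikov. Convergence of Dirichlet forms with changing speed measures on $\R^d$. \emph{Forum Math.} 17, 225--259, 2005.
\bibitem{LS} L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31, 140--150, 1960.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466, 1990.
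\bibitem{MSS} H.-G. M\"uller, U. Stadtm\"uller and T. Schmitt. Bandwidth choice and confidence intervals for derivatives of noisy data. \emph{Biometrika} 74, 743--749, 1987.
\bibitem{Solecki} S. Solecki. Covering analytic sets by families of closed sets. \emph{J. Symbolic Logic} 59, 1022--1031, 1994.
\bibitem{Stone77} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--645, 1977.
\bibitem{Stone82} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053, 1982.
\bibitem{Triebel} H. Triebel. \emph{Theory of Function Spaces.} Birkh\"auser, 1983.
\bibitem{Wycoff} N. Wycoff. Regression trees know calculus. arXiv:2405.13846, 2024.
\end{thebibliography}
\end{document}
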